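\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Lb}{\overline{L}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof of the Convergence Rate of Functional Learning\\
in Conditional Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In conditional stochastic optimization, one minimizes the average of a nonlinear
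loss of a conditional expectation. The functional learning method does this from a
stream of independent observations, while fitting a parametric model to the
conditional expectation. Smith and Ruszczy\'nski proved that its error after $N$
observations is $\Oc(1/\sqrt N)$, in expectation for linear models and in
probability for nonlinear ones. We give one short proof of both results, with the
same assumptions and the same explicit bounds. The proof expands the Lyapunov
function in the values of the conditional expectation and of its model, where the
curvature is bounded, and only then passes to the parameters. It also halves the
lower bound required of the gain of the model update.
\end{abstract}

\section{Introduction}

The subject of this note is the problem
\begin{equation}
\label{e:problem}
\min_{\beta\in\Rb^{n_\beta}} G(\beta)\triangleq\Eb\big[g(F(X,\beta))\big],
\qquad F(X,\beta)\triangleq\Eb\big[f(X,Y,\beta)\mid X\big],
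\end{equation}
with random vectors $X$ and $Y$, an inner function $f$ taking values in
$\Rb^{n_f}$, and a loss $g:\Rb^{n_f}\to\Rb$. When $g$ is nonlinear, a single
observation of $(X,Y)$ does not in general provide an unbiased estimate of
$\nabla G$.

Refs.~\cite{hu2020sample,hu2020biased} control the bias by drawing many values of
$Y$ for each value of $X$. Ref.~\cite{dai2017} needs only joint observations, but
relies on the convexity of $g$. Ruszczy\'nski and Yang \cite{RY} treat nonconvex
problems with joint observations. They replace $F(X,\beta)$ by a parametric model
$\varPsi(X,\theta)$, and accompany each step in $\beta$ by a stochastic gradient
step in $\theta$ for the error
\begin{equation}
\label{e:Q}
Q(\beta,\theta)\triangleq\tfrac12\,\Eb\big[\|F(X,\beta)-\varPsi(X,\theta)\|^2\big].
\end{equation}

Smith and Ruszczy\'nski established the rate $\Oc(1/\sqrt N)$ of this method, for
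models affine in $\theta$ \cite[Thm.~4.6]{SR} and for general smooth models
\cite[Thm.~4.8]{SR}. Their proof, the only one known to us, studies $W=G+\lambda Q$
as a function of the parameters. It shows that $F(X,\cdot)$ is smooth almost
surely, differentiates $W$, proves that $\nabla G$ is Lipschitz, and obtains a
generalized smoothness inequality by splitting the increments of $\nabla Q$ and
integrating them along segments. It then estimates $\nabla W$ against the mean
direction, and derives a one-step bound and a rate for each of the two classes of
models.

Our purpose is to prove both theorems more directly. As a function of the
\emph{values} $F$ and $\varPsi$, the integrand
$g(F)+\frac\lambda2\|F-\varPsi\|^2$ of $W$ has a global quadratic upper bound. Its
linear terms are ordinary expectations, in which $F$ may be replaced by $f$, and
its quadratic terms require only Lipschitz continuity. Thus we need no
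derivatives of $F(X,\cdot)$, no continuity estimates for $\nabla G$ or $\nabla Q$,
and no integration of these gradients. One completed square gives the descent, and
one summation gives all the bounds for both classes of models. The whole proof
consists of Lemma~\ref{l:basic}, the moment formulas \eqref{e:moments},
Lemma~\ref{l:step}, and the paragraph proving Theorem~\ref{t:main}.

It remains a Lyapunov argument, and much of it has precedents. The function $W$,
the measure of non-optimality, the moment formulas and the stopping time are those
of \cite{SR}. The random output index comes from \cite{GL}. Stopping a Lyapunov
function is classical \cite{kushner}; Ref.~\cite{li2023} uses it under generalized
smoothness. Expanding a squared tracking error first, and linearizing the moving
target afterwards, is a device of single-timescale analysis
\cite{chen2021,shen2022}. There the target is a smooth solution map in the
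parameter space, which is not assumed to exist here; we use the function
$F(\cdot,\beta)$ itself. Upper bounds in the space of model values also appear in
\cite{lavington2023}.

\section{Assumptions and Basic Properties}

We work under the four assumptions of \cite{SR}. All functions are measurable,
$\|\cdot\|$ is the Euclidean or the operator norm, and the gradient of a vector
function is its transposed Jacobian.
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item\label{A1}
The loss $g$ has a gradient that is bounded by $L_g$ and Lipschitz with constant
$L_{\nabla g}$.
\item\label{A2}
Each $f(x,y,\cdot)$ has a gradient that is bounded by $L_f(x,y)$ and Lipschitz with
constant $L_{\nabla f}(x,y)$. The vector $f(X,Y,\beta_0)$ is square integrable for
some $\beta_0$, and
\begin{gather*}
\Eb\big[L_f(X,Y)^2\big]\le\Lb_f^2,\qquad
\Eb\Big[\Eb\big[L_{\nabla f}(X,Y)\mid X\big]^2\Big]\le\Lb_{\nabla f}^2,\\
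\Eb\big[\|f(X,Y,\beta)-F(X,\beta)\|^2\big]\le\sigma_f^2\quad\text{for all }\beta.
\end{gather*}
\item\label{A3}
Each $\varPsi(x,\cdot)$ has a gradient that is bounded by a constant $L_\varPsi>0$
and Lipschitz with constant $L_{\nabla\varPsi}(x)$, where
$\Eb[L_{\nabla\varPsi}(X)^2]\le\Lb_{\nabla\varPsi}^2$. The vector
$\varPsi(X,\theta_0)$ is square integrable for some $\theta_0$.
\item\label{A4}
For some $M>0$, the {\L}ojasiewicz inequality $Q\le M\|\nabla_\theta Q\|^2$ holds
everywhere.
\end{enumerate}
Linear architectures correspond to $\Lb_{\nabla\varPsi}=0$.

Let $\Hc$ be the space of square integrable $\Rb^{n_f}$-valued functions of $X$,
with $\langle w,w'\rangle_\Hc=\Eb\langle w,w'\rangle$. Once a point
$z=(\beta,\theta)$ is fixed, we write $f$, $F$, $\varPsi$ for the values at $z$,
and $\delta f$, $\delta F$, $\delta\varPsi$ for their increments from $z$ to $z+h$,
where $h=(h_\beta,h_\theta)$ is deterministic. We put
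\[
r\triangleq F-\varPsi,\qquad \rho\triangleq\|r\|_\Hc=\sqrt{2Q(z)},\qquad
Aw\triangleq\Eb\big[\nabla_\beta f\,w\big],\qquad
Kw\triangleq\Eb\big[\nabla_\theta\varPsi\,w\big]\quad(w\in\Hc).
\]

\begin{lemma}
\label{l:basic}
If \textup{\ref{A2}} and \textup{\ref{A3}} hold, then $F\in\Hc$ and, for all $h$
and all $w\in\Hc$,
\begin{gather}
\|\delta F\|_\Hc\le\Lb_f\|h_\beta\|,\qquad \|Aw\|\le\Lb_f\|w\|_\Hc,
\label{e:first}\\
\big|\langle w,\delta F\rangle_\Hc-\langle Aw,h_\beta\rangle\big|
\le\tfrac12\Lb_{\nabla f}\|w\|_\Hc\|h_\beta\|^2.
\label{e:second}
\end{gather}
The same is true with $(\varPsi,K,h_\theta,L_\varPsi,\Lb_{\nabla\varPsi})$ in place
of $(F,A,h_\beta,\Lb_f,\Lb_{\nabla f})$.
\end{lemma}

\begin{proof}
We have $\|\delta f\|\le L_f(X,Y)\|h_\beta\|$. In particular, square integrability
of $f$, and hence of $F$, extends from $\beta_0$ to every $\beta$. The two bounds
in \eqref{e:first} follow from the Jensen and Cauchy--Schwarz inequalities,
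respectively. Since $w$ depends only on $X$, we have
$\langle w,\delta F\rangle_\Hc=\Eb\langle w,\delta f\rangle$. By Taylor's bound for
$f$, the left side of \eqref{e:second} is therefore
\[
\big|\Eb\big\langle w,\ \delta f-\nabla_\beta f^\top h_\beta\big\rangle\big|
\le\tfrac12\,\Eb\Big[\|w\|\;\Eb\big[L_{\nabla f}(X,Y)\mid X\big]\Big]\|h_\beta\|^2,
\]
and Cauchy--Schwarz gives \eqref{e:second}. The argument applies equally to
$\varPsi$, viewed as an inner function that does not depend on $Y$.
\end{proof}

Under \ref{A1}, both $g$ and $\frac12\|\cdot\|^2$ have quadratically bounded Taylor
remainders. By \eqref{e:first}, the increment of $G$ is
$\langle\nabla g(F),\delta F\rangle_\Hc+\Oc(\|h_\beta\|^2)$, and that of
$Q(\beta,\cdot)$ is $-\langle r,\delta\varPsi\rangle_\Hc+\Oc(\|h_\theta\|^2)$. So
\eqref{e:second} identifies the two gradients that occur in our statements:
\begin{equation}
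\label{e:gradients}
\nabla G(\beta)=A\nabla g(F),\qquad \nabla_\theta Q(z)=-Kr.
\end{equation}

\section{Method}

Given a gain $\gamma>0$, an observation $(X,Y)$ determines the direction
$d(z;X,Y)=(d_\beta,d_\theta)$ by
\[
d_\beta=-\nabla_\beta f\,\nabla g(\varPsi),\qquad
d_\theta=\gamma\,\nabla_\theta\varPsi\,(f-\varPsi).
\]
Starting from a fixed $z^0$, the method with stepsize $\tau>0$ generates the points
$z^k=(\beta^k,\theta^k)$ by
\begin{equation}
\label{e:method}
z^{k+1}=z^k+\tau\,d(z^k;X^k,Y^k),\qquad k=0,1,\dots,
\end{equation}
where the $(X^k,Y^k)$ are independent copies of $(X,Y)$. We let $\Fc_k$ be the
$\sigma$-algebra generated by the first $k$ of them.

The noise $f-F$ is orthogonal to $\Hc$, and $f-\varPsi=(f-F)+r$. Hence, at a fixed
$z$,
\begin{equation}
\label{e:moments}
\begin{aligned}
\Eb[d_\beta]&=-A\nabla g(\varPsi), &\qquad
\Eb\big[\|d_\beta\|^2\big]&\le L_g^2\Lb_f^2,\\
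\Eb[d_\theta]&=\gamma Kr, &
\Eb\big[\|d_\theta\|^2\big]&\le\gamma^2L_\varPsi^2(\sigma_f^2+\rho^2).
\end{aligned}
\end{equation}

\section{Convergence Rate Analysis}

Throughout this section $G^{\min}\triangleq\inf G$ is finite. Following \cite{SR},
we fix $\lambda>0$ and set
\[
W\triangleq G+\lambda Q,\qquad V\triangleq c_1Q+c_2\|\nabla G\|^2,\qquad
\Delta_0\triangleq W(z^0)-G^{\min}.
\]
The weights in the measure of non-optimality $V$ may be any numbers with
\begin{equation}
\label{e:weights}
0<c_2<1,\qquad
0<c_1\le\frac{\lambda\gamma}{M}-\frac{(\lambda+L_{\nabla g})^2\Lb_f^2}{2(1-c_2)}.
\end{equation}
Such weights exist exactly when
$\gamma>M\Lb_f^2(\lambda+L_{\nabla g})^2/(2\lambda)$.

The remaining constants come from the coefficients of one cubic polynomial,
\begin{equation}
\label{e:cubic}
\begin{aligned}
P(\rho)=b_0+b_1\rho+b_2\rho^2+b_3\rho^3
\triangleq{}&\big[(L_{\nabla g}+2\lambda)\Lb_f^2
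+\Lb_{\nabla f}(L_g+\lambda\rho)\big]\,L_g^2\Lb_f^2\\
&+\lambda\big[2L_\varPsi^2+\Lb_{\nabla\varPsi}\,\rho\big]\,
\gamma^2L_\varPsi^2(\sigma_f^2+\rho^2).
\end{aligned}
\end{equation}
Here $b_2=2\lambda\gamma^2L_\varPsi^4>0$ and
$b_3=\lambda\gamma^2L_\varPsi^2\Lb_{\nabla\varPsi}$. For $R\ge0$, let
\begin{equation}
\label{e:constants}
B\triangleq b_0+\frac{b_1^2}{4b_2},\qquad
\hat\tau(R)\triangleq\frac{c_1}{4b_2+2b_3\sqrt{2R}}.
\end{equation}
If $\Lb_{\nabla\varPsi}=0$, then $\hat\tau(R)=c_1/(4b_2)$ for every $R$, and we
give $\hat\tau(\infty)$ the same value.

\subsection{Descent estimate}

\begin{lemma}
\label{l:step}
Let \textup{\ref{A1}--\ref{A4}} and \eqref{e:weights} hold. For every $z$ and every
$0<\tau\le\hat\tau(Q(z))$,
\[
\Eb\big[W\big(z+\tau\,d(z;X,Y)\big)\big]+\frac\tau2V(z)\le W(z)+\frac{\tau^2}{2}B.
\]
\end{lemma}

\begin{proof}
Put $w=\nabla g(F)+\lambda r$, so that $\|w\|_\Hc\le L_g+\lambda\rho$. In
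$W=\Eb\big[g(F)+\frac\lambda2\|F-\varPsi\|^2\big]$, apply Taylor's bound to $g$,
expand the square, and use
$\frac12\|\delta F-\delta\varPsi\|^2\le\|\delta F\|^2+\|\delta\varPsi\|^2$. Then
apply Lemma~\ref{l:basic} to each of the four resulting terms. For every $h$,
\begin{align*}
W(z+h)-W(z)
&\le\langle w,\delta F\rangle_\Hc
+\tfrac12(L_{\nabla g}+2\lambda)\|\delta F\|_\Hc^2
-\lambda\langle r,\delta\varPsi\rangle_\Hc+\lambda\|\delta\varPsi\|_\Hc^2\\
&\le\langle Aw,h_\beta\rangle
+\tfrac12\big[(L_{\nabla g}+2\lambda)\Lb_f^2
+\Lb_{\nabla f}(L_g+\lambda\rho)\big]\|h_\beta\|^2\\
&\quad-\lambda\langle Kr,h_\theta\rangle
+\tfrac\lambda2\big[2L_\varPsi^2+\Lb_{\nabla\varPsi}\,\rho\big]\|h_\theta\|^2.
\end{align*}
Substitute $h=\tau d$ and average by \eqref{e:moments}:
\begin{equation}
\label{e:expansion}
\Eb\big[W(z+\tau d)\big]\le W(z)-\tau D+\frac{\tau^2}{2}P(\rho),\qquad
D\triangleq\langle Aw,A\nabla g(\varPsi)\rangle+\lambda\gamma\|Kr\|^2.
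\end{equation}

Let $a=\nabla G(\beta)$. By \eqref{e:gradients}, we have $Aw=a+u$ and
$A\nabla g(\varPsi)=a+v$, with $u=\lambda Ar$ and
$v=A(\nabla g(\varPsi)-\nabla g(F))$. By \eqref{e:first},
$\|u\|+\|v\|\le(\lambda+L_{\nabla g})\Lb_f\,\rho$. For $t=1-c_2$ we have
$|4t-2|\le2$, and thus
\begin{align*}
4t\big(\langle a+u,a+v\rangle-c_2\|a\|^2\big)
&=\|2ta+u+v\|^2-\|u\|^2-\|v\|^2+(4t-2)\langle u,v\rangle\\
&\ge-\big(\|u\|+\|v\|\big)^2\ \ge\ -2(\lambda+L_{\nabla g})^2\Lb_f^2\,Q(z).
\end{align*}
Since $\|Kr\|^2\ge Q(z)/M$ by \ref{A4} and \eqref{e:gradients}, condition
\eqref{e:weights} gives $D\ge V(z)$.

Finally, $b_1\rho\le b_1^2/(4b_2)+b_2\rho^2$ and the bound on $\tau$ give
\[
P(\rho)\le B+(4b_2+2b_3\rho)\,Q(z)\le B+c_1Q(z)/\tau\le B+V(z)/\tau.
\]
Inserting the estimates of $D$ and $P(\rho)$ in \eqref{e:expansion} completes the
proof.
\end{proof}

\subsection{Rate of convergence for linear and nonlinear architectures}

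Let $T_R\triangleq\inf\{k\ge0:Q(z^k)>R\}$, which is infinite if the level $R$ is
never exceeded.

\begin{theorem}
\label{t:main}
Let \textup{\ref{A1}--\ref{A4}} and \eqref{e:weights} hold. Take $\alpha>0$ and
$R>0$, where $R=\infty$ is allowed if $\Lb_{\nabla\varPsi}=0$. For an integer
$N\ge(\alpha/\hat\tau(R))^2$, run \eqref{e:method} with $\tau=\alpha/\sqrt N$, and
draw $S$ uniformly from $\{0,\dots,N-1\}$, independently of the observations. Then
\begin{equation}
\label{e:rate}
\Eb\big[V(z^S)\ind_{\{S<T_R\}}\big]
\le\frac1{\sqrt N}\Big(\frac{2\Delta_0}{\alpha}+\alpha B\Big).
\end{equation}
In particular, if $\Lb_{\nabla\varPsi}=0$, the right side bounds $\Eb[V(z^S)]$
itself, because $T_\infty=\infty$. For finite $R$ and $n=0,\dots,N$,
\begin{equation}
\label{e:exit}
\Pb[T_R\le n]\le\frac1{\lambda R}\Big(\Delta_0+\frac nN\cdot\frac{\alpha^2}{2}B\Big),
\qquad
\Pb[T_R\le S]\le\frac1{\lambda R}\Big(\Delta_0+\frac{\alpha^2}{4}B\Big).
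\end{equation}
\end{theorem}

\begin{proof}
Let $\Delta_k=W(z^{k\wedge T_R})-G^{\min}\ge\lambda Q(z^{k\wedge T_R})\ge0$. On the
event $\{k<T_R\}\in\Fc_k$ we have $\tau\le\hat\tau(R)\le\hat\tau(Q(z^k))$, so
Lemma~\ref{l:step} applies at $z^k$, conditionally on $\Fc_k$. Off this event,
$\Delta_{k+1}=\Delta_k$. Hence
\[
\Eb[\Delta_{k+1}]+\frac\tau2\,\Eb\big[V(z^k)\ind_{\{k<T_R\}}\big]
\le\Eb[\Delta_k]+\frac{\tau^2}{2}B.
\]
All terms are nonnegative, and finite by induction. Summation gives
\[
\Eb[\Delta_n]+\frac\tau2\sum_{k=0}^{n-1}\Eb\big[V(z^k)\ind_{\{k<T_R\}}\big]
\le\Delta_0+\frac nN\cdot\frac{\alpha^2}{2}B.
\]
Keeping only the second term on the left, with $n=N$, and dividing by $N\tau/2$, we
get \eqref{e:rate}. Keeping only the first, and using
$\Delta_n\ge\lambda R\,\ind_{\{T_R\le n\}}$, we get the first bound in
\eqref{e:exit}. Its average over $n=0,\dots,N-1$ gives the second.
\end{proof}

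\begin{remark}
Theorem~\ref{t:main} contains Theorems 4.6 and 4.8 of \cite{SR}, constants
included. The numbers $b_0$, $b_1$ and $B$ are the same as there. The weights used
there are
\[
c_2=1-\frac\epsilon2,\qquad
c_1=\frac{\lambda\gamma}{M}-\frac{(\lambda+L_{\nabla g})^2\Lb_f^2}{\epsilon}
-2\lambda\Lb_f^2L_{\nabla g},
\]
for any $\epsilon\in(0,2)$ making $c_1$ positive, and they satisfy
\eqref{e:weights}. The stepsize limit there is
$\bar\tau(R)=c_1/(4b_2+4b_3\sqrt{2R})\le\hat\tau(R)$, with equality for linear
architectures. Our threshold for $\gamma$ is lower than that of \cite{SR} by
$2M\Lb_f^2L_{\nabla g}$. If $L_{\nabla g}>0$, both thresholds are smallest at
$\lambda=L_{\nabla g}$, where the requirement $\gamma>4M\Lb_f^2L_{\nabla g}$
becomes $\gamma>2M\Lb_f^2L_{\nabla g}$.
\end{remark}

\subsection{The role of the stopping time}

This subsection is not needed for Theorem~\ref{t:main}. It asks whether the
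indicator in \eqref{e:rate} can also be removed for nonlinear models. For the
gradient part of $V$ it can, by letting $R$ grow with $N$; the same choice works
with \cite[Thm.~4.8]{SR}, up to a constant.

\begin{corollary}
Let \textup{\ref{A1}--\ref{A4}} and \eqref{e:weights} hold, and let
$N\ge(8\alpha b_2/c_1)^2$. With $\tau$ and $S$ as in
Theorem~\textup{\ref{t:main}},
\[
\Eb\big[\|\nabla G(\beta^S)\|^2\big]
\le\frac1{c_2\sqrt N}\Big(\frac{2\Delta_0}{\alpha}+\alpha B\Big)
+\frac{32\,\alpha^2b_3^2L_g^2\Lb_f^2}{\lambda c_1^2N}
\Big(\Delta_0+\frac{\alpha^2}{4}B\Big).
\]
\end{corollary}

\begin{proof}
If $b_3=0$, take $R=\infty$. Otherwise take $R=c_1^2N/(32\alpha^2b_3^2)$. Then
$4b_2\tau\le c_1/2$ and $2b_3\sqrt{2R}\,\tau=c_1/2$, so $\tau\le\hat\tau(R)$. On
$\{S<T_R\}$ use \eqref{e:rate}. On its complement use \eqref{e:exit} and the bound
$\|\nabla G\|\le L_g\Lb_f$, which follows from \eqref{e:first} and
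\eqref{e:gradients}.
\end{proof}

For the model error, the indicator cannot be removed.

\begin{example}
Identify $\Rb^2$ with the complex plane. Fix a smooth real function $\chi$ equal to
$\pi$ on $[0,\frac14]$ and to $0$ on $[\frac13,\infty)$. The map
$H(\zeta)=e^{i\chi(|\zeta|)}\zeta$ is a smooth diffeomorphism of the plane, equal
to $-\zeta$ near $0$ and to $\zeta$ for $|\zeta|\ge\frac13$. For $s\in(0,1)$, the
points $0$ and $p_j=(1+s)^j/s$, $j\ge0$, are at mutual distances at least $1$. Let
$X$ be constant, and define
\[
\varPsi(\theta)=
\begin{cases}
p_j+H(\theta-p_j)&\text{if }|\theta-p_j|<\frac12\text{ for some }j,\\
\theta&\text{otherwise.}
\end{cases}
\]
Take $g=0$, $f=Y$ and $\theta^0=0$, where $Y$ equals $\pm s^{-2}$ with probability
$s^4/2$ each, and $0$ otherwise. Then $F=0$, $\sigma_f=1$, $\Delta_0=0$ and
$Q=\frac12|\varPsi|^2$. The first two derivatives of $\varPsi$ and the inverse of
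its Jacobian are bounded independently of $s$. Hence \ref{A1}--\ref{A4} hold with
constants independent of $s$.

Fix $\alpha$ and parameters satisfying \eqref{e:weights}, and put
$s=\gamma\tau=\gamma\alpha/\sqrt N$. For large $N$, the event
$\{Y^0=s^{-2},\ Y^1=\dots=Y^{N-1}=0\}$ has probability
$\frac12s^4(1-s^4)^{N-1}\ge s^4/4$. On this event $\theta^1=p_0$. Since
$\varPsi(p_j)=p_j$ and $\nabla_\theta\varPsi(p_j)=-I$, each further step leads from
$p_j$ to $(1+s)p_j=p_{j+1}$. The contribution of $S=N-1$ alone gives
\[
\Eb\big[Q(z^S)\big]\ge\frac1N\cdot\frac{s^4}{4}\cdot\frac{p_{N-2}^2}{2}
=\frac{s^2(1+s)^{2N-4}}{8N}\longrightarrow\infty\qquad(N\to\infty).
\]
The model here varies with $N$. What the example rules out is a rate for
$\Eb[V(z^S)]$ that depends, as \eqref{e:rate} does, only on $\Delta_0$, the
parameters, and the constants in the assumptions.
\end{example}

\end{document}
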